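# On the power of dual gap cuts for variational inequalities; symmetry and oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perakis and Zaretsky proposed cutting the feasible region of a variational inequality with a hyperplane obtained by maximizing the dual gap subproblem exactly. We ask how many iterations this global information can save. We consider deterministic methods, continuous monotone problem functions on a convex body in $\mathbb R^n$, and dual gap accuracy $\varepsilon$ relative to the variation of the problem. In general it saves only a constant factor: for $n\ge2$ and $\varepsilon\le cn^{-3}$, the complexity on every convex body is $\Theta(n\log(1/\varepsilon))$. For gradients of convex functions, however, $O(\log^2(1/\varepsilon))$ subproblems suffice in every dimension, with no Lipschitz or strong monotonicity assumption. We show that this unusual rate is optimal on every convex body when $\log(1/\varepsilon)$ lies between constant multiples of $\log n$ and $\sqrt n$.

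**Key Words:** Variational inequalities, Cutting plane methods, Dual gap function, Lower bounds

## 1 Introduction

Variational inequality problems (VIPs) give a common description of convex programs, zero-sum games and network equilibria. Given a convex body $K\subseteq\mathbb R^n$ and a problem function $f:K\to\mathbb R^n$, the task is to find

$$x^*\in K\ \text{ with }\ f(x^*)'(x-x^*)\ge0\ \text{ for every } x\in K. \tag{1}$$

The problem is *symmetric* when $f$ is a gradient.

Cutting plane methods solve monotone VIPs to high accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ evaluations of $f$ (see Magnanti and Perakis [10] and Nemirovski, Onn and Rothblum [12]). Nemirovski and Yudin [13] showed that this order is needed already for convex minimization. With evaluations of $f$ alone, therefore, symmetry makes no difference.

Perakis and Zaretsky [15] introduced "smarter" cuts. At the current center $x$ they compute

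$$y_x\in\arg\max_{y\in K}f(y)'(x-y) \tag{2}$$

and cut with slope $f(y_x)$ in place of $f(x)$. Earlier, Nguyen and Dupuis [14] had applied cutting planes to the dual gap function. More recently, Anagnostides et al. [1] used slopes computed at an auxiliary point to treat nonmonotone problems. The iteration bounds in [15] have the same form as those for ordinary cuts. Yet subproblem (2) inspects $f$ on all of $K$, so the lower bound of [13], which concerns local oracles, does not apply. This suggests the following question.

*If subproblem (2) can be solved at unit cost, what is the complexity of a monotone VIP?*

Lower bounds are known for other nonlocal oracles, such as best responses in matrix games (Hazan and Koren [8]) and proximal maps of summands (Woodworth and Srebro [16]). We know of none for (2). Our goal is to measure the information that (2) provides, and we do not count the work needed to solve it.

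For deterministic methods and continuous monotone $f$, this paper contributes

- a lower bound showing that the method of centers of gravity with the cuts of [15] is optimal up to a constant factor, on every convex body of dimension $n\ge2$ and for $\varepsilon\le cn^{-3}$ (Theorem 1);
- a method for symmetric problems with error $e^{-\Omega(\sqrt k)}$ after $k$ subproblems, independently of the dimension (Theorem 2);
- a proof that the exponent $\sqrt k$ cannot be improved, for example on a Euclidean ball of dimension at least a constant times $k$ (Theorem 3).

The remainder of this section specifies the model. Section 2 treats general monotone problems and Section 3 treats symmetric ones. Section 4 concludes.

### 1.1 Preliminaries

#### 1.1.1 The Dual Gap Function

**Assumption 1** *$K$ is compact and convex with nonempty interior. The function $f$ is continuous and monotone, and $f(z)'(x-y)\le1$ for all $x,y,z\in K$.*

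The last condition only fixes the scale of $f$. The *dual gap function* is $C_d(x)=\max_{y\in K}f(y)'(x-y)$. It is convex, has subgradient $f(y_x)$ at $x$, takes values in $[0,1]$ on $K$, and vanishes exactly at the solutions of (1).

#### 1.1.2 The Gap Oracle

**Definition 1** Given $x\in K$, the *gap oracle* returns $f(x)$, a maximizer $y_x$ in (2), and $f(y_x)$. A *method* knows $K$ and chooses its queries and its output deterministically from the previous answers.

**Definition 2** $N(K,\varepsilon)$ is the least number of calls with which some method finds $x\in K$ with $C_d(x)\le\varepsilon$, for every $f$ satisfying Assumption 1 and every choice of maximizers. $N_{\rm sym}(K,\varepsilon)$ is defined in the same way for gradients of convex functions.

Both quantities are invariant under affine changes of variables. Throughout, $0<\varepsilon<1$ and $\|\cdot\|$ is the Euclidean norm.

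## 2 The General Monotone Problem

**Theorem 1** *Suppose that $n\ge2$ and $[-1,1]^n\subseteq K\subseteq[-R,R]^n$. Then*

$$\frac n4\ln\frac1{48R\varepsilon}\ \le\ N(K,\varepsilon)\ \le\ \Big\lceil 2.2\,n\ln\frac1\varepsilon\Big\rceil .$$

*The lower bound holds even if $f$ is Lipschitz continuous and strongly monotone (with unspecified constants) and (2) has a unique maximizer at every query.*

The difficulty in the lower bound is that each answer to (2) restricts $f$ everywhere. Before proving the theorem, we show that these restrictions reduce to finitely many inequalities.

### 2.1 Records and Interpolation

A *record* is a triple $a=(p_a,u_a,\gamma_a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R_+$. Define

$$h_a(z,w)=(w-u_a)'(z-p_a)+\gamma_a,\qquad [a,b]=(u_a-u_b)'(p_a-p_b)+\gamma_a+\gamma_b .$$

A record expresses the requirement that $h_a(z,f(z))\ge0$ for all $z$, as in the enlargements of Burachik, Iusem and Svaiter [3].

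**Definition 3** A *value record* has the form $(p,u,0)$, with $p\in K$ and $\|u\|_1<1$. A *gap record* has the form $(x,0,\gamma)$, with $x\in K$ and $\gamma>0$. It comes with its own *partner*, a value record $(y,u,0)$ with $y\in\operatorname{int}K$ and $u'(x-y)=\gamma$. A finite list of such records is *consistent* if $[a,b]>0$ for any two distinct records that are not partners.

The first lemma adapts Minty's use [11] of Kirszbraun's theorem [9]. That theorem states that a nonexpansive map from a subset of one Euclidean space into another extends to a nonexpansive map on the whole space.

**Lemma 1** *For every consistent list there is a Lipschitz continuous, strongly monotone $f$ such that*

*(a) $\|f\|_1\le2$ on $K$, and $f(p)=u$ for every value record $(p,u,0)$;*

*(b) for every gap record $(x,0,\gamma)$ with partner $(y,u,0)$, the point $y$ is the unique maximizer in (2).*

**Proof.** For $\mu\in(0,1)$, let $q(z,w)=w'z-\frac\mu2(\|z\|^2+\|w\|^2)$ and
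$$[a,b]_\mu=q(p_a-p_b,u_a-u_b)+\gamma_a+\gamma_b.$$
Replace each gap record by the triple $(p,v,\hat\gamma)$ for which

$$q(z-p,w-v)+\hat\gamma=\gamma-w'(x-z)-\tfrac\mu2\big(\|z-y\|^2+\|w-u\|^2\big)\quad\text{for all } z,w. \tag{3}$$

Comparing coefficients gives $p=(x-\mu u-\mu^2y)/(1-\mu^2)$ and $v=\mu(p-y)$, and then determines $\hat\gamma$. This triple tends to $(x,0,\gamma)$ as $\mu\to0$.

Next, add a record $(p,0,4R)$ for each vertex $p$ of $[-3R,3R]^n$. Its pairing $[\cdot,\cdot]$ with every original record, and with every vertex record, is positive. For small $\mu$, all third components are nonnegative and $[a,b]_\mu\ge0$ for all pairs. Indeed, for partners (3) gives equality, and for other pairs we use continuity.

Give each record its own new coordinate vector $e_a$, and set $P_a=(\sqrt{1-\mu^2}\,p_a,\sqrt{2\mu\gamma_a}\,e_a)$. For $a\ne b$,

$$\|P_a-P_b\|^2-\|(p_a-\mu u_a)-(p_b-\mu u_b)\|^2=2\mu[a,b]_\mu\ge0 .$$

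Hence $P_a\mapsto p_a-\mu u_a$ has a nonexpansive extension $T$. Define $f(z)=\big(z-T(\sqrt{1-\mu^2}\,z,0)\big)/\mu$. The same identity shows that

$$q\big(z-\tilde z,f(z)-f(\tilde z)\big)\ge0,\qquad q\big(z-p_a,f(z)-u_a\big)+\gamma_a\ge0$$

for all $z,\tilde z$ and $a$. The first inequality gives Lipschitz continuity and strong monotonicity. The second gives $f(p)=u$ for value records and, by (3), statement (b).

For the vertex records it gives $f(z)'(p-z)\le4R$. Choosing $p$ with the signs of $f(z)$ yields $2R\|f(z)\|_1\le4R$ on $K$. ■

The next two lemmas supply the answers to a query. The first is a strict version of the extension theorem of Debrunner and Flor [5].

**Lemma 2** *Consider finitely many records with $\|u_a\|_1<1$ and $[a,b]\ge0$, where the latter inequality is strict whenever $a\neq b$ and $\gamma_a=\gamma_b=0$. Suppose that $x\ne p_a$ whenever $\gamma_a=0$. Then there is $w$ with $\|w\|_1<1$ and $h_a(x,w)>0$ for all $a$.*

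**Proof.** Let $\lambda$ be a probability vector and $\bar u=\sum\lambda_au_a$. Then
$$\sum_a\lambda_ah_a(x,\bar u)=\tfrac12\sum_{a,b}\lambda_a\lambda_b[a,b].$$
This is positive unless $\lambda$ is concentrated on one record with $\gamma_a=0$. In that case $h_a(x,u_a+t(x-p_a))>0$ for small $t>0$. Thus $\max_{\|w\|_1\le1}\sum_a\lambda_ah_a(x,w)>0$ for every $\lambda$. The minimax theorem provides one $w$ that works for all $a$, and we shrink it slightly. ■

**Lemma 3** *Let a consistent list contain no gap record at $x\in K$. Let $(y,u,0)$ maximize $u'(x-y)$ among its value records, and suppose that the maximum is positive. Then arbitrarily close to $(y,u,0)$ there is a value record $(\tilde y,\tilde u,0)$ with $\tilde\gamma=\tilde u'(x-\tilde y)>u'(x-y)$, such that adding $(x,0,\tilde\gamma)$ with this partner preserves consistency.*

**Proof.** We take $\tilde y=y+t\eta$ and $\tilde u=u+t\zeta$ for small $t>0$. We require that $\tilde y\in\operatorname{int}K$ and

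$$\zeta'\eta>0,\qquad \zeta'(x-y)>u'\eta .$$

If $(y,u,0)$ is already the partner of a record $(\hat x,0,\hat\gamma)$, we also require that $\zeta'(\hat x-y)<u'\eta$.

When there is no such record, let $\eta=z-y$ with $z\in\operatorname{int}K$ close to $x$, and let $\zeta$ be a large multiple of $x-y$. When there is one, $y$ is interior and $\hat x\ne x$. Since $n\ge2$ and $u\ne0$, we can choose $\zeta$ linearly independent of $u$ with $\zeta'(x-\hat x)>0$. We then choose $\eta$ so that $\zeta'\eta=1$ and $u'\eta$ lies strictly between $\zeta'(\hat x-y)$ and $\zeta'(x-y)$.

For small $t$, these conditions give $\tilde\gamma>u'(x-y)$. They also give positive pairings of the new value record with $(y,u,0)$ and, if present, with $(\hat x,0,\hat\gamma)$. Its pairings with the other old records are positive by continuity. Finally, the new gap record has pairing $\tilde\gamma-u_b'(x-p_b)>0$ with each old value record $b$, and positive pairings with the old gap records. ■

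### 2.2 The Adversary

We are now ready to prove Theorem 1. The rule that fixes the largest free coordinate of a query is classical (see [13] and Guzmán and Nemirovski [7]). The new element is invariant (4), which keeps each global answer compatible with all later ones.

**Proof of Theorem 1.** *Upper bound.* Query the center of gravity $x^k$ of the current localization set. Stop if $f(y_{x^k})=0$, and otherwise cut through $x^k$ with slope $f(y_{x^k})$. By Grünbaum's theorem [6], each cut retains at most a fraction $1-1/e$ of the volume. After $\lceil2.2n\ln(1/\varepsilon)\rceil$ calls, some point $z\in x^*+\varepsilon(K-x^*)$ has therefore been removed. The corresponding query satisfies $C_d(x^k)\le C_d(z)\le\varepsilon$. The oracle reveals $C_d(x^k)$, so we output the best query.

*Lower bound.* The adversary works in stages of $n$ rounds. A stage has a center $c$, a radius $r$ and a weight $\alpha$. Initially $c=0$, $r=1$ and $\alpha=1/12$.

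The adversary keeps a consistent list, a box $Y$ and a set $J$ of free coordinates. At the start of a stage, $Y=c+[-r,r]^n$ and all coordinates are free. Let $\|z\|_J=\max_{j\in J}|z_j|$, with value $0$ if $J$ is empty, and let

$$G(z)=\alpha\big(r+\|z-c\|_\infty+10\|z-c\|_J\big).$$

Every record $a$ in the list will satisfy

$$u_a'(p_a-z)+\gamma_a>G(p_a)\quad\text{for all } z\in Y. \tag{4}$$

This property persists when $Y$ shrinks and $G$ decreases. A repeated query receives its previous answer. A new query $x$ starts a round, which has three steps.

1. **Fixing a coordinate.** Choose a signed coordinate vector $d$, an index $j\in J$ and $v=\pm e_j$ such that $d'(x-c)=\|x-c\|_\infty$ and $-v'(x-c)=\|x-c\|_J$. Put
$$u=\alpha(d-10v),\qquad \ell(z)=\alpha r+u'(z-c).$$
Then $\|u\|_1<1$, $\ell\le G$ and $\ell(x)=G(x)$.

   Let $\hat y$ be the center of $Y$. We have $\ell(\hat y)\ge0>\ell(\hat y+rv)$, so the segment between these points contains a point $y\in Y$ with $\ell(y)=0$. Define $J^+=J\setminus\{j\}$ and $Y^+=\{z\in Y\mid v'(z-c)\ge r/2\}$, and let $G^+$ correspond to $J^+$. Since $y$ agrees with $c$ on $J^+$,
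$$-\ell(z)\ge3\alpha r>2\alpha r\ge G^+(y)\quad\text{for all } z\in Y^+. \tag{5}$$

   For $z\in Y$ with $\ell(z)\le0$, consider the record $b_z=(z,u,-\ell(z))$. By (4), every record $a$ from earlier rounds satisfies
$$[a,b_z]=u_a'(p_a-z)+\gamma_a-\ell(p_a)>0. \tag{6}$$
Add $b_y=(y,u,0)$ to the list. Consistency follows from (6). By (5), this record satisfies (4) for $Y^+$ and $G^+$.

2. **The value at $x$.** If the list has a value record at $x$, use it. Otherwise apply Lemma 2 to the list together with the auxiliary records $b_z$, where $z$ ranges over the vertices of $Y^+$. Its hypotheses follow from (5), (6) and $[b_z,b_{\tilde z}]=-\ell(z)-\ell(\tilde z)$.

   Add $(x,w,0)$ to the list. This preserves consistency, because its pairing with a record $a$ is $h_a(x,w)$. Moreover,
$$h_{b_z}(x,w)=w'(x-z)-G(x)>0$$
at every vertex of $Y^+$. Hence the new record satisfies (4) for $Y^+$ and $G^+$.

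3. **The maximizer at $x$.** The record $b_y$ gives $u'(x-y)=G(x)\ge\alpha r$. Lemma 3 therefore adds a gap record $(x,0,\tilde\gamma)$ with $\tilde\gamma>G(x)$, together with its partner. The gap record satisfies (4) for $Y^+$ and $G^+$. So does the partner, provided that it is close enough to the record being perturbed, because (4) is strict and $Y^+$ is compact.

The adversary reports the value found in Step 2 and the partner found in Step 3, dividing both function values by $4R$. It then replaces $Y,J$ by $Y^+,J^+$.

After $n$ rounds, $Y$ is a cube of radius $r/4$ whose center $c^+$ satisfies $\|c^+-c\|_\infty=3r/4$. The next stage uses $c^+$, $r/4$ and $\alpha/11$. Its initial function is

$$\tfrac{\alpha r}{44}+\alpha\|z-c^+\|_\infty\le\alpha r+\alpha\|z-c\|_\infty ,$$

so (4) continues to hold. Each stage divides $\alpha r$ by $44$.

Suppose that a method stops after $k$ calls, and treat its output $\bar x$ as one more query. Apply Lemma 1 and divide the resulting function by $4R$. This function satisfies Assumption 1 and reproduces all the answers. By Step 3,

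$$C_d(\bar x)>\frac{44^{-\lfloor k/n\rfloor}}{48R}.$$

Since $\ln44<4$, the lower bound follows. ■

**Remarks:**

1. The adversary can also reveal Jacobians at $x$ and $y_x$. When a value record $(y,u,0)$ is created, attach a positive definite symmetric matrix $M$ to it. If it is the partner of $(x,0,\gamma)$, require that $M(x-y)=u$, which is possible because $\gamma>0$. In Lemma 1, replace the record by all records $(y+d,u+Md,0)$ with $d$ in a small ball. Pairings within this family, or with its gap record, have the form $\xi'M\xi$ and dominate the terms in $\mu$. All other pairings remain uniformly positive. The same proof then gives an $f$ that is affine near every reported point.

2. For a Euclidean ball we may take $R=\sqrt n$. Choosing $n$ to be a small multiple of $\varepsilon^{-2}$ shows that no dimension-independent bound on balls is better than order $\varepsilon^{-2}$.

## 3 The Symmetric Problem

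In this section $f=\nabla F$ with $F$ convex. We write $\Delta(x)=F(x)-\min_KF$.

### 3.1 A Method without Cuts

The scheme of [15] uses the slope $f(y_x)$ and discards the point $y_x$. For symmetric problems it is far better to move to that point. The reason is the following comparison of two error measures. The negative logarithm is a familiar example in which they differ (see, for example, [2]).

**Lemma 4** *If $\gamma=C_d(x)$, then $\gamma\le\Delta(x)\le\gamma(1+\ln(1/\gamma))$, where the right-hand side is $0$ for $\gamma=0$.*

**Proof.** Convexity gives $f(y)'(x-y)\le F(x)-F(y)$, which proves the first inequality. Let $z_t=x+t(x^*-x)$. Then $f(z_t)'(x-x^*)\le\min\{1,\gamma/t\}$, by Assumption 1 and the definition of $C_d$. Integrating over $t\in[0,1]$ gives the second inequality. ■

**Theorem 2** *Suppose that Assumption 1 holds, $f=\nabla F$ and $\theta\in(0,1]$. Start from any $x^0\in K$, and choose $x^{k+1}\in K$ so that $f(x^{k+1})'(x^k-x^{k+1})\ge\theta\,C_d(x^k)$. Then*

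$$C_d(x^k)\le\Delta(x^k)\le\big(1+\sqrt{2\theta k}\big)e^{-\sqrt{2\theta k}} .$$

*In particular, $N_{\rm sym}(K,\varepsilon)\le\lceil2\ln^2(1/\varepsilon)\rceil$ for every $K$ and every $\varepsilon\le e^{-2}$.*

**Proof.** By convexity, $\Delta(x^{k+1})\le\Delta(x^k)-\theta C_d(x^k)$. We may assume that no iterate is optimal. Write $\Delta(x^k)=(1+s_k)e^{-s_k}$, where $s_k\ge0$ is nondecreasing. Lemma 4 gives $C_d(x^k)\ge e^{-s_k}$. Therefore

$$\theta e^{-s_k}\le\int_{s_k}^{s_{k+1}}se^{-s}\,ds\le e^{-s_k}\,\frac{s_{k+1}^2-s_k^2}{2},$$

and so $s_k^2\ge2\theta k$. For the last claim, take $x^{k+1}=y_{x^k}$ and use $(1+s)e^{-s}\le e^{-s/2}$ for $s\ge4$. ■

**Remark:** The cutting plane scheme itself does not achieve this rate. Let $K$ be a simplex and let $F$ be affine, equal to $0$ at one vertex and to $1$ on the opposite facet. The $k$th center of gravity then has dual gap $(n/(n+1))^k$.

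### 3.2 A Matching Lower Bound

One might expect that extrapolation or averaging turns the rate of Theorem 2 into a linear one. In high dimension no method can do so. Let $B$ denote the Euclidean unit ball.

**Theorem 3** *Suppose that $B\subseteq K\subseteq RB$. If $m\ge2$ is an integer with $2m^2\le n$ and $R\varepsilon\le e^{-10m}$, then $N_{\rm sym}(K,\varepsilon)\ge m^2$.*

We construct a function that reveals one coordinate per call, in the manner of [13] and of the zero-chains of Carmon et al. [4]. It has $m$ blocks. Each block takes $m$ calls to cross and lowers the dual gap by only a constant factor.

Index the coordinates of $\mathbb R^{m^2}$ by pairs $j=(s,i)$ with $1\le s,i\le m$, where $s$ is the *block*. Order them lexicographically, identify them with $1,\dots,m^2$, and let an extra index $\infty$ come last. Put

$$t_i=e^{4i-8m},\qquad \kappa_i=4-i/m,\qquad \delta=4^{-m}/m,\qquad \Lambda=e^{8m},$$

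$$\psi_i(t)=\begin{cases}-\ln t_i+\kappa_i(1-t/t_i),&t\le t_i,\\ -\ln t,&t\ge t_i,\end{cases}\qquad \chi_s(z)=\max_i\,(1-z_{s,i})_+ .$$

Finally, define

$$A_s=\sum_{r<s}4^{-r}\chi_r,\qquad g_{(s,i)}(z)=A_s(z)+4^{-s}\psi_i(z_{s,i}),\qquad g_\infty=A_{m+1},\qquad \Phi=\max_jg_j .$$

These functions are convex and $\Lambda$-Lipschitz, and $g_j$ depends only on coordinates up to $j$. We say that $g_j$ is *active* at $y$ if $g_j(y)=\Phi(y)$. Before proving the theorem, we establish three intermediate results.

**Lemma 5** *Let $j=(s,i)$. Suppose that $y_j\le t_i$ and that all coordinates of $y$ in blocks $s,\dots,m$ are at least $\min\{y_j,0\}$. If $l=\infty$, or if $l>j$ and $y_l=0$, then $g_l(y)\le g_j(y)-\delta$.*

**Proof.** With $\xi=\max\{-y_j,0\}$, we have $g_j(y)-A_s(y)\ge4^{-s}(8m-4i+3\xi)$. If $l=(s,i')$, then $\psi_{i'}(0)\le8m-4i-1/m$, which suffices. Otherwise $\chi_r(y)\le1+\xi$ for $r\ge s$, and every $\psi_{i'}(0)$ is at most $8m$. Hence
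$$g_l(y)-A_s(y)\le4^{-s}\big(\tfrac43(1+\xi)+2m\big).$$
The result follows because $8m-4i\ge4m$. ■

The subdifferential $\partial\Phi(y)$ is the convex hull of the following *elementary subgradients*.

- If $g_\infty$ is active, they include the elements of $\partial g_\infty(y)$. These have index $\infty$.
- If $g_j$ is active for $j=(s,i)$, they include the vectors $a+4^{-s}\sigma e_j$, where $a\in\partial A_s(y)$ and $\sigma$ is a one-sided derivative of $\psi_i$ at $y_j$. These have index $j$.

We call a subgradient of the second kind *steep* if $\sigma=-\kappa_i/t_i$. In that case $y_j\le t_i$. Otherwise $\sigma=-1/y_j$ and $t_i\le y_j\le1$, where the upper bound follows from $g_j(y)\ge g_\infty(y)\ge A_s(y)$. Define

$$V_{(s,i)}(z)=A_s(z)+4^{-s}\kappa_i(1-z_{s,i}/t_i),\qquad V(z)=\max_{j\ne\infty}V_j(z).$$

**Lemma 6**

*(a) For every $z$ there are $y\in[0,1]^{m^2}$ and $u\in\partial\Phi(y)$ with $u'(z-y)=V(z)$.*

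*(b) Suppose that $k\le m^2$ and $z_l=0$ for all $l\ge k$. Let $u$ be an elementary subgradient at $y$ with $u'(z-y)>V(z)-\delta$. Obtain $\tilde y$ from $y$ by projecting the first $k$ coordinates onto $[0,1]$ and setting the others to zero. Then $u$ vanishes beyond coordinate $k$, $u'\tilde y=u'y$, and $u\in\partial\Phi(\tilde y)$.*

**Proof.** (a) Let $j=(s,i)$ attain $V(z)$. Let $y$ have ones before position $j$, the value $t_i$ at position $j$, and zeros after it. The earlier functions $g_l$ vanish at $y$, and the later ones are smaller than $g_j(y)$ by Lemma 5. Thus $g_j$ is active. The function $A_s(y+\cdot)$ is positively homogeneous, so some $a\in\partial A_s(y)$ satisfies $a'(z-y)=A_s(z)$. The corresponding steep subgradient has the required value.

(b) Let $j$ be the index of $u$, with $j=(s,i)$ if it is finite. Let $\bar s$ be the block of $k$. We first show that $j\le k$ and that $u$ is steep. We use the inequalities

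$$a'(z-y)\le A_s(z)-A_s(y)\le A_s(z),\qquad V_k(z)\ge A_{\bar s}(z)+3\cdot4^{-\bar s}.$$

Each of the following four cases gives $u'(z-y)\le V(z)-\delta$ and is therefore impossible.

1. Suppose that $j>k$ and $s=\bar s$. Since $z_j=0$, we have $u'(z-y)\le A_s(z)+4^{-s}\kappa_i\le V_k(z)-4^{-s}/m$.

2. Suppose that $j=\infty$ or $s>\bar s$. Let $-\xi\le0$ be the smallest coordinate of $z$ in block $\bar s$. Then $u'(z-y)\le A_{\bar s}(z)+4^{-\bar s}(1+\xi+\frac13+1)$. The smallest coordinate also gives $V(z)\ge A_{\bar s}(z)+3\cdot4^{-\bar s}(1+\xi)$.

3. Suppose that $j\le k$, $u$ is not steep and $z_j\le0$. Then $u'(z-y)\le A_s(z)+4^{-s}(1-z_j/t_i)\le V_j(z)-2\cdot4^{-s}$.

4. Suppose that $j\le k$, $u$ is not steep and $z_j>0$. Then $1-z_j/y_j\le1-z_j\le\min\{1,\chi_s(z)\}$. Whether $s<\bar s$ or $s=\bar s$, it follows that $u'(z-y)\le A_{\bar s}(z)+4^{-\bar s}\le V_k(z)-2\cdot4^{-\bar s}$.

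Hence $u$ is steep with $j\le k$, and

$$V(z)-\delta<u'(z-y)\le V_j(z)-A_s(y)-4^{-s}\kappa_i(1-y_j/t_i).$$

The two subtracted terms are nonnegative, so each is less than $\delta$. Consequently $y_j$ and all coordinates of $y$ in blocks before $s$ are positive. Also, $a$ vanishes on the coordinates where $y$ exceeds $1$. Therefore $u'\tilde y=u'y$ and $g_j(\tilde y)=g_j(y)$, which gives $u\in\partial g_j(\tilde y)$.

It remains to check that $g_j$ is active at $\tilde y$. For $l\le k$, projection gives $g_l(\tilde y)\le\max\{g_l(y),g_\infty(y)\}\le g_j(y)$. For $l>k$, we apply Lemma 5. ■

We now smooth $\Phi$. Let $\mu=\delta/(6\Lambda^2)$, and let $\phi$ be the gradient of the Moreau envelope $\min_y\{\Phi(y)+\|\cdot-y\|^2/(2\mu)\}$. Then $\phi$ is continuous, $\|\phi\|\le\Lambda$, and $\phi(w)=u$ if and only if $u\in\partial\Phi(w-\mu u)$.

**Proposition 1** *Suppose that $k\le m^2$ and $z_l=0$ for all $l\ge k$, and let $\varrho\ge m+1$. Then $\phi(z)$ vanishes beyond coordinate $k$. Moreover, $\max_{\|w\|\le\varrho}\phi(w)'(z-w)\ge2\cdot4^{-m}$. This maximum is attained at a point $w$ with $\|w\|\le m+1$ such that both $w$ and $\phi(w)$ vanish beyond coordinate $k$.*

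**Proof.** In the block of $k$, choose $j\le k$ for which $z_j$ is smallest. Lemma 5 gives $g_l(z)\le\Phi(z)-\delta$ for all $l>k$. Since $2\mu\Lambda^2<\delta$, none of these functions is active at $z-\mu\phi(z)$. This proves the first claim.

If $u\in\partial\Phi(y)$ and $w=y+\mu u$, then $\phi(w)'(z-w)=u'(z-y)-\mu\|u\|^2$. Let $(y,u)$ maximize this expression over the compact set defined by $\|y\|\le\varrho+1$ and $u\in\partial\Phi(y)$. This set accounts for every $w$ with $\|w\|\le\varrho$. By Lemma 6(a), the maximum is at least
$$V(z)-\mu\Lambda^2\ge V_k(z)-\mu\Lambda^2\ge2\cdot4^{-m}.$$

Write $u$ as a convex combination of elementary subgradients $u_p$, with positive weights. Optimality implies that $u$ maximizes the linear form $v\mapsto v'(z-y-2\mu u)$ on $\partial\Phi(y)$. Hence every $u_p$ does so too, and

$$u_p'(z-y)=u'(z-y)+2\mu\,u'(u_p-u)\ge V(z)-5\mu\Lambda^2>V(z)-\delta .$$

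Lemma 6(b) applies to every $u_p$, with the same $\tilde y$. Thus $u\in\partial\Phi(\tilde y)$, $u'\tilde y=u'y$, and $u$ vanishes beyond coordinate $k$. The point $w=\tilde y+\mu u$ has the required properties. ■

**Proof of Theorem 3.** Rescale so that $(m+1)B\subseteq K\subseteq\varrho B$, where $\varrho=R(m+1)$. For a matrix $U$ with orthonormal columns $v_1,\dots,v_{m^2}$, consider

$$f(x)=\frac{U\phi(U'x)}{2\varrho\Lambda}.$$

This is the gradient of a convex function, and it satisfies Assumption 1.

After the $k$th distinct query $x^k$, choose $v_k$ orthogonal to $x^1,\dots,x^k$ and to $v_1,\dots,v_{k-1}$. This is possible for $k\le m^2$, because $n\ge2m^2$. Whatever columns are chosen later, $z=U'x^k$ is already determined and vanishes from coordinate $k$ on.

Take $w$ from Proposition 1. Then $Uw\in K$ is a maximizer in (2). Moreover, $f(x^k)$, $Uw$ and $f(Uw)$ involve only $v_1,\dots,v_k$. The adversary can therefore return them at once.

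If the method makes fewer than $m^2$ calls, treat its output $\bar x$ as one more query and complete $U$ by the same rule. Proposition 1 gives

$$C_d(\bar x)\ge\frac{4^{-m}}{R(m+1)e^{8m}}>\frac{e^{-10m}}R\ge\varepsilon .\qquad\blacksquare$$

**Corollary 1** *Let $K$ be any convex body in $\mathbb R^n$, and let $L=\ln(1/\varepsilon)$.*

*(a) If $n\ge2$ and $L\ge8+3\ln n$, then $nL/8\le N(K,\varepsilon)\le\lceil2.2nL\rceil$.*

*(b) If $\max\{40,2\ln n\}\le L\le14\sqrt n$, then $L^2/900\le N_{\rm sym}(K,\varepsilon)\le\lceil2L^2\rceil$.*

**Proof.** By John's theorem, an affine image of $K$ lies between $B$ and $nB$. We may thus take $R=n^{3/2}$ in Theorem 1. In Theorem 3 we take $R=n$ and $m=\lfloor L/20\rfloor\ge L/30$. Theorem 2 supplies the remaining bound. ■

## 4 Conclusions

We have determined, in the ranges of Corollary 1, how much a deterministic method gains from exact solutions of the dual gap subproblem. For general monotone problems it gains only a constant factor, and the method of centers of gravity with the cuts of [15] is optimal. For symmetric problems the factor $n$ is replaced by a second factor $\log(1/\varepsilon)$, which cannot be removed. The optimal method in that case makes no cuts at all. The gap oracle thus separates two classes that have the same high-accuracy complexity under ordinary evaluations.

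Two questions remain open. Our lower bounds do not cover randomized methods. Nor have we determined the symmetric complexity when $\log(1/\varepsilon)$ is much larger than $\sqrt n$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[2] H.H. Bauschke, D.A. McLaren and H.S. Sendov, "Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick," Journal of Convex Analysis 13: 499-523, 2006.

[3] R.S. Burachik, A.N. Iusem and B.F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities," Set-Valued Analysis 5: 159-180, 1997.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming 184: 71-120, 2020.

[5] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," Archiv der Mathematik 15: 445-447, 1964.

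[6] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific Journal of Mathematics 10: 1257-1261, 1960.

[7] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," Journal of Complexity 31: 1-14, 2015.

[8] E. Hazan and T. Koren, "The computational power of optimization in online learning," Proceedings of STOC, 2016.

[9] M.D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," Fundamenta Mathematicae 22: 77-108, 1934.

[10] T. Magnanti and G. Perakis, "A unifying geometric solution framework and complexity analysis for variational inequalities," Mathematical Programming 71: 327-351, 1995.

[11] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Mathematical Journal 29: 341-346, 1962.

[12] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure," Mathematics of Operations Research 35: 52-78, 2010.

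[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] S. Nguyen and C. Dupuis, "An efficient method for computing traffic equilibria in networks with asymmetric transportation costs," Transportation Science 18: 185-202, 1984.

[15] G. Perakis and M. Zaretsky, "On the efficient solution of variational inequalities; complexity and computational efficiency," Working Paper OR 360-02, Operations Research Center, MIT, 2002.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," Advances in Neural Information Processing Systems 29, 2016.
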